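\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf To lie in a subspace, whatever the arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an $r$-dimensional subspace of $\R^d$ fits some partially observed data. Known conditions for concluding that the data lie in it assume a generic union of subspaces. We require only a generic orientation. For \emph{every} collection of subspaces of dimension at least $r$, and almost every common rotation of them, we determine when a fitting subspace exists and when it is unique. The resulting condition on the observed entries is necessary and sufficient, and can be checked in polynomial time. The conclusion is stable, with a constant that does not depend on the subspaces.

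We also treat single incomplete vectors, drawn independently from arbitrary distributions that give no mass to subspaces of dimension below $r$. With $r+1$ entries per vector we again obtain an exact condition, which $r(d-r)+1$ vectors can meet.
\end{abstract}

\section{Prologue}

A subspace \emph{fits} incomplete data when it accounts for the entries we see. The data \emph{lie} in it when it also accounts for those we do not see. Pimentel-Alarc\'on \cite{lie} found observation patterns for which the first implies the second, for almost every union of subspaces. There are exceptional unions.

\begin{example}\label{eg:first}
Let $r=1$, and consider a matrix and its observed part:
\[
X=\begin{bmatrix}1&3&1\\1&1&4\\2&1&1\end{bmatrix},\qquad
\hat X=\begin{bmatrix}1&\cdot&1\\1&1&\cdot\\ \cdot&1&1\end{bmatrix}.
\]
This pattern meets the condition of \cite{lie}. The line through $(1,1,1)$ fits every multiple of each column, and yet $X$ has rank $3$.
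\end{example}

Exceptions form a null set, but so do many arrangements of interest. A theorem about almost every union says nothing about orthogonal subspaces, subspaces at prescribed angles, or subspaces with unusually large intersections. Nor does it cover data on a curve. We will show that none of this structure is an obstacle. The failure in Example~\ref{eg:first} comes only from how the data sit relative to the coordinate axes, and almost every rigid rotation removes it.

\section{Introduction}

Let observation $i$ reveal a subspace $L_i\subset\R^d$ on a set $\omega_i$ of rows. The $L_i$ may coincide or be related in any way. We apply one rotation $Q$ to all of them before observing. This preserves every angle and every incidence among them. Informally, our main result is the following.

\begin{framed}
\noindent For every arrangement and almost every $Q$, fitting implies lying provided that, however the observations are split into $p\ge2$ groups, the numbers $m_1,\dots,m_p$ of rows seen by the groups satisfy
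\[
(m_1-r)+\dots+(m_p-r)>d-r.
\]
If this fails, any two distinct $r$-dimensional subspaces can be mixed so as to look like one.
\end{framed}

\subsection{Insight}

The argument in \cite{lie} relies on the subspaces being unrelated. We cannot move one subspace without moving the others, so we need a different argument.

A false fit forces certain polynomials in $Q$ to vanish. To rule it out, it is enough to find one \emph{complex} rotation where they do not. Combined with a harmless scaling of the rows, complex rotations can push all the $L_i$ arbitrarily close to one Vandermonde subspace. The relevant ranks of that subspace are known from coding theory. We show that the leading difference between the $L_i$ strictly raises one of them.

\subsection{Organization of the document}

Earlier work is discussed in \S\ref{sec:preamble}. Notation and assumptions are in \S\ref{sec:setup} and \S\ref{sec:assumptions}, and the three theorems are stated in \S\ref{sec:results}. They are proved in \S\ref{sec:kind}, \S\ref{sec:near} and \S\ref{sec:vectors}. We comment on the hypotheses in \S\ref{sec:intuition} and list what remains open in \S\ref{sec:epilogue}.

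\section{Preamble}\label{sec:preamble}

The main theorem of \cite{lie} concerns almost every union of $r$-dimensional subspaces, observed on sets of $r+1$ rows. It assumes the following.
\begin{itemize}
\item[(H)] There are $d-r+1$ observation sets, any $n$ of which, for $1\le n\le d-r$, cover at least $n+r$ rows.
\end{itemize}
It concludes that if a subspace fits, then all observations come from that subspace. Condition (H) is also presented there as necessary. Example~\ref{eg:graph} shows that it is not.

The companion uniqueness theorem appears in \cite{ident}. Its patterns go back to Sturmfels and Zelevinsky \cite{sz}, as Tsakiris \cite{tsakiris} explains. For individual vectors from one generic subspace, with $r+1$ entries each, finite completability is governed by the count $n\le r(m-r)$ \cite{lrmc,tsakiris}. This count reappears in our Theorem~\ref{thm:vectors}. False fits to individual vectors are excluded in \cite{scmd,converse,mmc}, again for generic data. The condition in \cite[Theorem 1]{mmc}, which extends \cite{scmd}, asks for $r+1$ disjoint families as in (H), hence $(r+1)(d-r+1)$ vectors.

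We improve on these results in three ways.
\begin{description}
\item[M1.] Genericity of the data is replaced by genericity of one rotation.
\item[M2.] Sufficient conditions are replaced by exact ones. This is done for subspaces with any pattern, and for individual vectors with $r+1$ entries each.
\item[M3.] An approximate fit implies approximate containment, uniformly over all arrangements.
\end{description}

Several ingredients are borrowed. Mixing coordinates before subsampling is a familiar device \cite{ac}, and clustering from one common set of $r+1$ rows is studied in \cite{sketch}. Describing fitting subspaces by sparse normal vectors is the approach of \cite{lie}. Relations among these vectors play the role of stresses in rigidity theory \cite{sc}. Our main external tool is the GM-MDS theorem of Lovett \cite{lovett} and Yildiz and Hassibi \cite{yh}. Lemma~\ref{lem:vandermonde} is a dual form of a result of Brakensiek, Gopi and Makam \cite{bgm}. The new step is Lemma~\ref{lem:key}.

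\section{Setup}\label{sec:setup}

\subsection{Subspaces and fitting}

Fix $1\le r<d$ and write $[d]=\{1,\dots,d\}$. For $\omega\subset[d]$, a subscript $\omega$ denotes restriction to those rows, and $\R^\omega$ denotes the vectors supported there. An $r$-dimensional subspace $S$ is \emph{non-degenerate} if $\dim S_\upsilon=r$ whenever $|\upsilon|=r$.

A \emph{pattern} is a list $\Omega=(\omega_1,\dots,\omega_N)$ of subsets of $[d]$, with repetitions allowed.

\begin{definition}
$S$ \emph{fits} the vectors $(x_i)$ if $(x_i)_{\omega_i}\in S_{\omega_i}$ for all $i$. It \emph{fits} the subspaces $(L_i)$ if $(L_i)_{\omega_i}\subset S_{\omega_i}$ for all $i$.
\end{definition}

The second notion is what \cite{lie} calls fitting $\Omega$.

``Almost every $Q$'' refers to Haar measure on $\SO(d)$. For a fixed subspace $L$, the subspace $QL$ is uniformly distributed. Hence, for almost every $Q$,
\begin{equation}\label{eq:generic}
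\dim (QL)_\upsilon=\min\{\dim L,|\upsilon|\}\qquad\text{for all }\upsilon\subset[d].
\end{equation}

\subsection{Blocks}

For $I\subset[N]$, let $\omega(I)=\bigcup_{i\in I}\omega_i$ and $m(I)=|\omega(I)|$. Define
\[
\rho(I)=\min_{\mathcal P}\sum_{P\in\mathcal P}\bigl(m(P)-r\bigr),
\]
where $\mathcal P$ ranges over the partitions of $I$ into nonempty parts, and $\rho(\emptyset)=0$.

\begin{definition}
Among the partitions attaining $\rho([N])$, fix one with the most parts. Its parts are the \emph{blocks}. We call $\Omega$ \emph{inseparable} if there is only one block.
\end{definition}

Each block $B$ satisfies $\rho(B)=m(B)-r$, and
\begin{equation}\label{eq:block}
\rho(B')+\rho(B\setminus B')>\rho(B)\qquad\text{for }\emptyset\ne B'\subsetneq B.
\end{equation}
Otherwise, refining $B$ would either lower the sum or add parts without raising it. It will follow from Theorem~\ref{thm:kind}(i) that the blocks do not depend on the choice made.

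\subsection{Normal vectors}

Let $A_\omega(S)$ be the space of vectors $a$ supported on $\omega$ with $a^\T S=0$. We use this bilinear definition over $\CC$ as well, complexifying real subspaces when needed.

Suppose $S$ is non-degenerate with basis matrix $U$, and $|\omega|>r$. Fix $r$ rows of $\omega$. Adding any other row of $\omega$ gives an $(r+1)\times r$ submatrix of $U$, whose signed maximal minors form a vector of $A_\omega(S)$. These $|\omega|-r$ \emph{cofactor vectors} are a basis of $A_\omega(S)$, and they are polynomial in $U$. Since $A_{\omega_i}(S)\subset A_{\omega(P)}(S)$ for $i\in P$, every non-degenerate $S$ satisfies
\begin{equation}\label{eq:upper}
\dim\sum_{i\in I}A_{\omega_i}(S)\le\rho(I).
\end{equation}

\section{Assumptions}\label{sec:assumptions}

\begin{description}
\item[A1.] $|\omega_i|\ge r+1$ for every $i$. Smaller sets place no constraint on a non-degenerate subspace.
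\item[A2.] Every row is observed at least once: $m([N])=d$.
\item[A3.] The data are rotated by $Q$ before entries are discarded. The excluded null set of rotations may depend on the subspaces or distributions in question.
\end{description}

One can read A3 as saying that the axes have no special relation to the data. When subsampling is done by design, one can enforce it by drawing $Q$ at random.

Under A2, $\Omega$ is inseparable if and only if
\begin{equation}\label{eq:insep}
\sum_{P\in\mathcal P}\bigl(m(P)-r\bigr)>d-r
\end{equation}
for every partition $\mathcal P$ of $[N]$ into at least two parts.

\section{Results}\label{sec:results}

\begin{framed}
\begin{theorem}[All of a kind, for every arrangement]\label{thm:kind}
Let $L_1,\dots,L_N$ be any subspaces of $\R^d$ of dimension at least $r$. For almost every $Q$ the following hold.
\begin{enumerate}
\item[(i)] Some $r$-dimensional subspace fits $(QL_i)$ if and only if every $L_i$ has dimension $r$ and $i\mapsto L_i$ is constant on each block.
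\item[(ii)] In that case a non-degenerate one exists. There is exactly one fitting $r$-dimensional subspace if $\rho([N])=d-r$, and there are infinitely many otherwise.
\item[(iii)] If $\Omega$ is inseparable and an $r$-dimensional $S$ fits $(QL_i)$, then
\[
S=QL_1=\dots=QL_N.
\]
\end{enumerate}
\end{theorem}
\end{framed}

Inseparability is necessary in a strong sense. If there are several blocks, assign any $r$-dimensional $L$ to one of them and any other $r$-dimensional $L'$ to the rest. By (i), a single subspace fits this mixture for almost every $Q$.

The theorem contains the guarantee of \cite{lie}. First, (H) implies \eqref{eq:insep}. If a partition splits the family in (H), each part contributes at least the number of members of the family it contains, for a total of at least $d-r+1$. If it does not, one part contributes $d-r$ and another at least $1$. Second, the uniform measure on tuples of subspaces is rotation invariant. By Fubini's theorem, our conclusions therefore hold for almost every union with no rotation at all.

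\begin{example}\label{eg:graph}
Take a connected graph on the vertices $\{r,\dots,d\}$. For each edge $e$, observe the rows $\{1,\dots,r-1\}\cup e$. Then $m(P)-r$ is one less than the number of vertices met by $P$. Condition (H) says that the graph has a Hamiltonian cycle.

In contrast, every $2$-connected graph gives an inseparable pattern. Given a partition of its edges into at least two parts, some cycle meets two parts. In each part choose a maximal forest containing that part's edges of the cycle. The union of these forests is connected, spanning and not a tree. It therefore has at least $d-r+1$ edges, which proves \eqref{eq:insep}.

Thus $K_{2,q}$ with $q\ge3$ guarantees that fitting implies lying, although it violates (H).
\end{example}

The theorem also yields a test that assumes nothing about the data matrix. Take $L_i$ to be the span of a group of columns.

\begin{corollary}\label{cor:matrix}
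Let $\Omega$ be inseparable, and let $X$ be any real matrix with $d$ rows whose columns are divided into $N$ groups. Observe group $i$ of $QX$ on the rows $\omega_i$. For almost every $Q$, if each observed group has rank at least $r$ and an $r$-dimensional $S$ fits all columns, then $S$ is the column space of $QX$.
\end{corollary}

The hypotheses can be read off the observed entries. With a cycle in Example~\ref{eg:graph}, the test uses $r(d-r+1)$ columns with $r+1$ entries each.

Noise turns equal subspaces into nearby unequal ones, so we also want a quantitative statement. Put
\[
\delta_\omega(L,S)=\max_{x\in L,\ \|x\|=1}\dist(x_\omega,S_\omega),\qquad \delta=\delta_{[d]}.
\]
For subspaces of equal dimension, $\delta$ is the sine of the largest principal angle.

\begin{framed}
\begin{theorem}[Nearly fitting implies nearly lying]\label{thm:near}
Let $\Omega$ be inseparable and $0<\eta<1$. There is a constant $C=C(\Omega,r,\eta)$ with the following property. For any $r$-dimensional subspaces $L_1,\dots,L_N$, with probability at least $1-\eta$ over $Q$, every $r$-dimensional $S$ satisfies
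\[
\max_i\delta(QL_i,S)\le C\max_i\delta_{\omega_i}(QL_i,S).
\]
\end{theorem}
\end{framed}

The constant does not depend on the $L_i$, and no minimum angle between distinct ones is required. By Theorem~\ref{thm:kind}, no such constant exists for any other pattern.

Finally, suppose each observation is a single vector, and $S$ may be chosen after seeing them all. Call a probability law on $\R^d$ \emph{$r$-spread} if it gives zero mass to every subspace of dimension below $r$. Examples include mixtures of densities on subspaces of dimension at least $r$, and atomless laws on the curve $(1,t,\dots,t^{d-1})$.

\begin{framed}
\begin{theorem}[Every distribution]\label{thm:vectors}
Let $N\ge2$, and suppose that
\begin{equation}\label{eq:vectors}
\sum_{P\in\mathcal P}\min\bigl\{|P|,\ r(m(P)-r)\bigr\}>r(d-r)
\end{equation}
for every partition $\mathcal P$ of $[N]$ into at least two parts. Let $x_1,\dots,x_N$ be independent, with any $r$-spread laws. Then for almost every $Q$, almost surely, at most one $r$-dimensional subspace fits $(Qx_i)$, and any that does contains every $Qx_i$.

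Conversely, suppose $|\omega_i|=r+1<d$ for all $i$, and \eqref{eq:vectors} fails for some such partition. Then there are $r$-spread Gaussian laws such that, for almost every $Q$, with positive probability some $r$-dimensional subspace fits $(Qx_i)$ without containing them all.
\end{theorem}
\end{framed}

\begin{example}
The partition into singletons shows that \eqref{eq:vectors} requires $N\ge r(d-r)+1$. This number is attained. For $d\ge r+2$, take a cycle in Example~\ref{eg:graph}. Use one edge once and each of the other $d-r$ edges $r$ times.

Let $P\subsetneq[N]$ be nonempty. If $P$ uses $k\le d-r$ distinct edges, they form a forest, so $|P|\le rk\le r(m(P)-r)$. If it uses all edges, then $|P|\le N-1=r(m(P)-r)$. The left side of \eqref{eq:vectors} is therefore always $N$.
\end{example}

Theorem~\ref{thm:vectors} applies simultaneously to all subcollections of a dataset that satisfy A2 and \eqref{eq:vectors}. It can therefore certify clusters found by any algorithm. If $S$ is found first and tested on fresh vectors, as envisioned in \cite{lie}, inseparability is enough.

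\begin{corollary}\label{cor:validate}
Let $\Omega$ be inseparable and let $x_1,\dots,x_N$ be independent with $r$-spread laws. Let $\Xi$ be any finite set of vectors. For almost every $Q$ and every fixed $r$-dimensional $S$, the following holds almost surely. If $S$ fits $(Qx_i)$, then it contains every $Qx_i$. It then also contains every $Q\xi$, $\xi\in\Xi$, that it fits on at least $r+1$ rows.
\end{corollary}

\section{All of a kind}\label{sec:kind}

\subsection{One subspace}

We start with a subspace for which \eqref{eq:upper} is an equality. Fix algebraically independent $t_1,\dots,t_d\in\CC$, and let
\[
W=\bigl\{(p(t_1),\dots,p(t_d)) : p\in\CC[x],\ \deg p<r\bigr\}.
\]
This subspace is non-degenerate. We use the GM-MDS theorem in the following form \cite[Theorem 1.7]{lovett}; see also \cite{yh}.

\begin{quote}
Let $Z_1,\dots,Z_n\subset[d]$ have size $k-1$, with $|\bigcap_{i\in I}Z_i|\le k-|I|$ for all nonempty $I\subset[n]$. Then the polynomials $\prod_{j\in Z_i}(x-t_j)$ are linearly independent.
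\end{quote}

It is stated in \cite{lovett} for indeterminates over a finite field. It says that a minor with integer coefficients is a nonzero polynomial, so it holds for our $t_j$ too.

\begin{lemma}[cf.\ \cite{bgm}]\label{lem:vandermonde}
For every $I\subset[N]$, $\dim\sum_{i\in I}A_{\omega_i}(W)=\rho(I)$.
\end{lemma}

\begin{proof}
For $|\upsilon|=r+1$, let $a_\upsilon$ be the vector of residues of $1/\prod_{j\in\upsilon}(x-t_j)$ at $t_1,\dots,t_d$. It lies in $A_\upsilon(W)$, because the residues of $p(x)/\prod_{j\in\upsilon}(x-t_j)$ sum to zero when $\deg p<r$.

Call a family of $(r+1)$-sets \emph{sparse} if any $n\ge1$ of them cover at least $n+r$ rows. The vectors $a_\upsilon$ of a sparse family are independent. To see this, multiply their rational functions by $\prod_{j\in[d]}(x-t_j)$, and apply the GM-MDS theorem to the sets $[d]\setminus\upsilon$ with $k=d-r$.

Let $\mathcal E$ be a maximal sparse family among the $(r+1)$-subsets of the sets $\omega_i$, $i\in I$. Call a subfamily of $n\ge1$ sets \emph{tight} if it covers exactly $n+r$ rows. Suppose two tight subfamilies cover $J$ and $J'$, with $|J\cap J'|\ge r$. They share at most $|J\cap J'|-r$ members. Their union thus has at least $|J\cup J'|-r$ members, and is tight. Since singletons are tight, the maximal tight subfamilies partition $\mathcal E$, and their row sets $J_1,\dots,J_q$ pairwise share fewer than $r$ rows.

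Every $(r+1)$-subset of an $\omega_i$, $i\in I$, lies in some $J_l$. Either it belongs to $\mathcal E$, or adding it destroys sparsity, which places it within the rows of a tight subfamily. Two such subsets that share $r$ rows lie in the same $J_l$. So each $\omega_i$ lies in a single $J_l$. Partitioning $I$ accordingly gives
\[
\rho(I)\le\sum_l(|J_l|-r)=|\mathcal E|\le\dim\sum_{i\in I}A_{\omega_i}(W).
\]
The reverse inequality is \eqref{eq:upper}.
\end{proof}

\subsection{A family of frames}

Next we extend a basis of $W$ to bases of $\CC^d$ suited to complex rotations. Let $\mathsf J$ be the $d\times d$ matrix with ones on the antidiagonal and zeros elsewhere.

\begin{lemma}\label{lem:frame}
For each $c\in\CC\setminus\{t_1,\dots,t_d\}$ there is a $d\times d$ matrix $F(c)$, with columns $F_1(c),\dots,F_d(c)$, such that:
\begin{enumerate}
\item[(i)] $F(c)^\T\Delta F(c)=\mathsf J$ for some invertible diagonal $\Delta=\Delta(c)$;
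\item[(ii)] the first $r$ columns span $W$;
\item[(iii)] if $\alpha>r$, and a fixed vector $z$ satisfies $z^\T W=0$ and $z^\T F_\alpha(c)=0$ for all $c$, then $z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_j=1/(t_j-c)$ and $\Pi(s)=\prod_j(s-s_j)$. Expand at infinity
\[
\Gamma(s)=\prod_j(1-s_j/s)^{1/2}=\sum_{l\ge0}\gamma_ls^{-l},\qquad\gamma_0=1,
\]
so that $\Pi=s^d\Gamma^2$. For $\alpha\in[d]$, let $f_\alpha(s)=\sum_{l<\alpha}\gamma_ls^{\alpha-1-l}$, the polynomial part of $s^{\alpha-1}\Gamma$. Define
\[
F_{j\alpha}=s_j^{1-r}f_\alpha(s_j),\qquad \Delta_{jj}=s_j^{2r-2}/\Pi'(s_j).
\]

(i) We have $f_\alpha/\Gamma=s^{\alpha-1}+O(s^{-1})$. For $\alpha,\beta\le d$ this gives
\[
f_\alpha f_\beta/\Pi=s^{\alpha+\beta-2-d}+O(s^{-2}).
\]
The number $F_\alpha^\T\Delta F_\beta$ is the sum of the finite residues of this function, that is, its coefficient of $s^{-1}$ at infinity. It is $1$ if $\alpha+\beta=d+1$ and $0$ otherwise.

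(ii) The polynomials $f_1,\dots,f_r$ span those of degree below $r$, and $s_j^{1-r}s_j^k=(t_j-c)^{r-1-k}$.

(iii) Let $e=\alpha-r\ge1$. The powers $s_j^{1-r},\dots,s_j^0$ give vectors of $W$, so
\[
z^\T F_\alpha(c)=\sum_{l=0}^{e-1}\gamma_l\sum_{k=1}^d z_ks_k^{e-l}.
\]
Let $c\to t_j$. Then $s_j\to\infty$, the other $s_k$ stay bounded, and $\gamma_l/s_j^l\to(-1)^l\binom{1/2}{l}$. Therefore
\[
s_j^{-e}\,z^\T F_\alpha(c)\longrightarrow z_j\sum_{l=0}^{e-1}(-1)^l\binom{1/2}{l}=z_j\,4^{1-e}\binom{2e-2}{e-1}.
\]
The last equality holds because the sum is the coefficient of $x^{e-1}$ in $(1-x)^{-1/2}$. Hence $z_j=0$ for every $j$.
\end{proof}

\subsection{Several subspaces}

Fix real $r$-dimensional subspaces $L_1,\dots,L_N$. For an invertible matrix $g$, write
\[
\mathcal A_I(g)=\sum_{i\in I}A_{\omega_i}(gL_i).
\]
A \emph{relation} on $I$ is a tuple $(w_i)_{i\in I}$ with $w_i\in A_{\omega_i}(gL_i)$ and $\sum_iw_i=0$. Part (c) below is an infinitesimal form of (b), needed for Theorem~\ref{thm:near}.

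\begin{framed}
\begin{lemma}\label{lem:key}
Fix also $v_1,\dots,v_N\in\R^d$. For almost every $Q$:
\begin{enumerate}
\item[(a)] $\dim(\R^\upsilon+\mathcal A_I(Q))\ge r+\rho(I)$ for all $I$ and all $|\upsilon|=r$. In particular, $\dim\mathcal A_I(Q)\ge\rho(I)$.
\item[(b)] If $L_i$ is not constant on a block $B$, then $\dim\mathcal A_B(Q)>m(B)-r$.
\item[(c)] If $L_i=L$ on a block $B$, and the $v_i$, $i\in B$, are not all congruent modulo $L$, then some relation on $B$ has $\sum_iw_i^\T Qv_i\ne0$.
\end{enumerate}
\end{lemma}
\end{framed}

\begin{proof}
\emph{Step 1: one complex witness suffices.} Let $g$ be such that all $gL_i$ are non-degenerate. In the situation of (c), $\dim\mathcal A_B(g)\le m(B)-r$ by \eqref{eq:upper}. So (c) follows from the statement below at $g=Q$:
\begin{itemize}
\item[(c$'$)] The vectors $(a,\,a^\T gv_i)$, for $i\in B$ and $a\in A_{\omega_i}(gL_i)$, span a space of dimension greater than $m(B)-r$.
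\end{itemize}
In terms of cofactor vectors, each instance of (a), (b) or (c$'$) says that some minor of a matrix polynomial in $g$ is nonzero.

Call $g\in\mathrm{GL}_d(\CC)$ \emph{admissible} if all $gL_i$ are non-degenerate and $g^\T\Delta g=\Id$ for some diagonal $\Delta$. Multiplying $g$ on the left by an invertible diagonal matrix changes none of the dimensions in question. For admissible $g$, a suitable diagonal square root gives $\Delta^{1/2}g\in\SO_d(\CC)$. Now $\SO(d)$ is a connected analytic manifold and is Zariski dense in $\SO_d(\CC)$. A polynomial that is nonzero somewhere on $\SO_d(\CC)$ is thus nonzero almost everywhere on $\SO(d)$. It suffices to verify each instance at one admissible $g$.

\emph{Step 2: moving all the subspaces toward $W$.} Choose a complex $H_0$ with $H_0^\T\mathsf JH_0=\Id$. The top $r\times r$ minor of $H_0U$ is a nonzero polynomial in $U\in\R^{d\times r}$. Hence there is a real rotation $R$ such that, with $H=H_0R$,
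\[
H^\T\mathsf JH=\Id,\qquad HL_i=\spn\begin{bmatrix}\Id_r\\M_i\end{bmatrix}\quad\text{for all }i.
\]
Index the rows of $M_i$ by $r+1,\dots,d$. For $\varepsilon\neq0$, put
\[
T_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d),\qquad g_{c,\varepsilon}=F(c)\,T_\varepsilon H.
\]
Since $T_\varepsilon\mathsf JT_\varepsilon=\varepsilon^{d+1}\mathsf J$, we have $g_{c,\varepsilon}^\T\Delta(c)g_{c,\varepsilon}=\varepsilon^{d+1}\Id$. The subspace $g_{c,\varepsilon}L_i$ has the basis
\[
F_\beta(c)+\sum_{\alpha>r}\varepsilon^{\alpha-\beta}(M_i)_{\alpha\beta}F_\alpha(c),\qquad\beta=1,\dots,r.
\]
For fixed $c$, this tends to a basis of $W$ as $\varepsilon\to0$. So $g_{c,\varepsilon}$ is admissible for small $\varepsilon\ne0$, and the corresponding cofactor vectors converge to those of $W$.

Rank is lower semicontinuous, and no nonzero vector supported on $r$ rows annihilates $W$. Together with Lemma~\ref{lem:vandermonde}, this proves (a).

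\emph{Step 3: the leading difference.} We treat (b) and (c$'$) together by choosing vectors $y_i\in\CC^d$, $i\in B$. For (b), pick a column in which the $M_i$, $i\in B$, are not all equal, and let $y_i$ be that column of $\left[\begin{smallmatrix}\Id_r\\M_i\end{smallmatrix}\right]$. For (c$'$), let $y_i$ be the vector of $Hv_i+HL$ whose first $r$ entries vanish. In both cases the $y_i$ agree in their first $r$ entries but are not all equal. Let $\alpha>r$ be the first coordinate in which they are not all equal, and put $\lambda_i=(y_i)_\alpha$. Neither $\alpha$ nor $\lambda_i$ depends on $c$ or $\varepsilon$.

Suppose the claim fails at every admissible $g$. Then, for each $c$ and all small $\varepsilon\neq0$, we have $\dim\mathcal A_B(g_{c,\varepsilon})=m(B)-r$, and every relation on $B$ satisfies
\begin{equation}\label{eq:obstruction}
\sum_{i\in B}w_i^\T F(c)\,T_\varepsilon y_i=0.
\end{equation}
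In case (b), each term vanishes because $F(c)T_\varepsilon y_i\in g_{c,\varepsilon}L_i$. In case (c$'$), the sum equals $\sum_iw_i^\T g_{c,\varepsilon}v_i$, which vanishes because the extra coordinate does not raise the rank.

Let $\Sigma$ be the space of relations among the spaces $A_{\omega_i}(W)$, $i\in B$, and take $w\in\Sigma$. Fix $c$. The matrix of cofactor vectors has the same rank for small $\varepsilon$ as in the limit, so its kernel converges. Thus $w$ is a limit of relations $w(\varepsilon)$ for $g_{c,\varepsilon}$.

Substitute $w(\varepsilon)$ in \eqref{eq:obstruction}. The coordinates of $y_i$ before $\alpha$ contribute nothing, since they do not depend on $i$ and $\sum_iw_i(\varepsilon)=0$. Dividing by $\varepsilon^\alpha$ and letting $\varepsilon\to0$ leaves
\[
\Bigl(\sum_{i\in B}\lambda_iw_i\Bigr)^{\T}F_\alpha(c)=0.
\]
This holds for every $c$, so $\sum_i\lambda_iw_i=0$ by Lemma~\ref{lem:frame}(iii).

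\emph{Step 4: the block splits.} We have shown that $\Sigma$ is invariant under $(w_i)\mapsto(\lambda_iw_i)$. It is then invariant under $(w_i)\mapsto(p(\lambda_i)w_i)$ for every polynomial $p$. Let $B'$ be a nonempty level set of $\lambda$. It is a proper subset of $B$. Choosing $p$ to be $1$ at the corresponding value and $0$ at the others gives $\sum_{i\in B'}w_i=0$ for all $w\in\Sigma$. Equivalently,
\[
\Bigl(\sum_{i\in B'}A_{\omega_i}(W)\Bigr)\cap\Bigl(\sum_{i\in B\setminus B'}A_{\omega_i}(W)\Bigr)=\{0\}.
\]
By Lemma~\ref{lem:vandermonde}, $\rho(B')+\rho(B\setminus B')=\rho(B)$. This contradicts \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kind}}

\begin{proof}
By \eqref{eq:generic} and A1, no $r$-dimensional subspace fits if some $L_i$ has dimension above $r$. So assume all have dimension $r$, and take $Q$ satisfying \eqref{eq:generic} and Lemma~\ref{lem:key}. An $r$-dimensional $S$ then fits if and only if $S_{\omega_i}=(QL_i)_{\omega_i}$ for all $i$. Any such $S$ is contained in $\mathcal U=\mathcal A_{[N]}(Q)^\perp$.

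Suppose $S$ fits, and let $B$ be a block. The subspace $S_{\omega(B)}$ has dimension $r$ and is orthogonal to $\mathcal A_B(Q)$. Hence $\dim\mathcal A_B(Q)\le m(B)-r$, and $L_i$ is constant on $B$ by Lemma~\ref{lem:key}(b).

Conversely, suppose $L_i$ is constant on each block. Then
\[
\dim\mathcal A_{[N]}(Q)\le\sum_B(m(B)-r)=\rho([N]).
\]
By Lemma~\ref{lem:key}(a), equality holds and $\mathcal A_{[N]}(Q)\cap\R^\upsilon=\{0\}$ for every $|\upsilon|=r$. So $\mathcal U$ has dimension $d-\rho([N])$ and projects onto every set of $r$ coordinates. Almost every $r$-dimensional $S\subset\mathcal U$ is therefore non-degenerate. For such $S$, the inclusions $S_{\omega_i}\subset(QL_i)_{\omega_i}$ are equalities, so $S$ fits. This proves (i) and (ii).

If $\Omega$ is inseparable and a fit exists, (i) makes all $L_i$ equal. Then $QL_1$ fits, and by (ii) nothing else does.
\end{proof}

\section{Nearly of a kind}\label{sec:near}

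We argue by compactness. A limit of arrangements need not be generic, so it matters here that Lemma~\ref{lem:key} has no exceptional arrangements. Matrix norms are operator norms, and we pass to subsequences freely.

\begin{proof}[Proof of Theorem \ref{thm:near}]
Suppose no constant works. For each $n$ there are then subspaces $L_i^n$ such that the inequality with $C=n$ fails, for some $S$, on a set $\mathcal Q_n$ of rotations of measure greater than $\eta$. These sets are semialgebraic, hence measurable. We may assume $L_i^n\to L_i$.

If all the limits equal one subspace $L$, we also record the direction of approach. Let $U$ be an orthonormal basis matrix of $L$. Write $L_i^n=\spn(U+Y_i^n)$, where $Y_i^n\to0$ has columns in $L^\perp$. Let $\tau_n=\max_i\|Y_i^n-Y_1^n\|$. We may assume
\[
Y_i^n-Y_1^n=\tau_n\bigl(D_i+o(1)\bigr),\qquad D_1=0,
\]
where the $D_i$ have columns in $L^\perp$, and either all $\tau_n$ vanish or some $D_i$ is nonzero.

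The rotations lying in infinitely many $\mathcal Q_n$ form a set of measure at least $\eta$. Choose one that satisfies \eqref{eq:generic} and Lemma~\ref{lem:key} for $(L_i)$. If the $D_i$ are defined, require this for each of the $r$ choices $v_i=D_ie_\beta$, where $e_1,\dots,e_r$ is the standard basis. Rotating all our objects, we may take this $Q$ to be the identity. Along a subsequence there are $S_n\to S$ with
\[
\epsilon_n:=\max_i\delta_{\omega_i}(L_i^n,S_n)<\frac1n\max_i\delta(L_i^n,S_n)\le\frac1n.
\]

Each $(S_n)_{\omega_i}$ has dimension at most $r$ and contains vectors converging to a basis of $(L_i)_{\omega_i}$. So it converges to $(L_i)_{\omega_i}$, and $A_{\omega_i}(S_n)\to A_{\omega_i}(L_i)$. In particular $\sum_iA_{\omega_i}(L_i)\subset S^\perp$. By Lemma~\ref{lem:key}(b), all $L_i$ equal one subspace $L$. By Lemma~\ref{lem:key}(a),
\begin{equation}\label{eq:span}
\sum_iA_{\omega_i}(L)=L^\perp,
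\end{equation}
and so $S=L$.

Write $S_n=\spn(U+Y^n)$, with the columns of $Y^n$ in $L^\perp$. Put $\sigma_n=\max_i\|Y_i^n-Y^n\|$. Then $\sigma_n\ge\max_i\delta(L_i^n,S_n)>n\epsilon_n$, and $\tau_n\le2\sigma_n$. We may assume
\[
(Y_i^n-Y^n)/\sigma_n\to Z_i,\qquad\tau_n/\sigma_n\to\kappa.
\]
The $Z_i$ are not all zero, and $Z_i=Z_1+\kappa D_i$.

Given $a\in A_{\omega_i}(L)$, choose $a_n\in A_{\omega_i}(S_n)$ converging to $a$. Then
\[
a_n^\T(Y_i^n-Y^n)=a_n^\T(U+Y_i^n)=O(\epsilon_n)=o(\sigma_n).
\]
Hence $a^\T Z_i=0$ for all $a\in A_{\omega_i}(L)$.

If $\kappa=0$, all $Z_i$ are equal. Their columns lie in $L^\perp$ and, by \eqref{eq:span}, are orthogonal to $L^\perp$. So they vanish, a contradiction.

If $\kappa>0$, then for some $\beta$ the vectors $v_i=D_ie_\beta\in L^\perp$ are not all equal. Yet every relation satisfies
\[
\kappa\sum_iw_i^\T v_i=\sum_iw_i^\T Z_ie_\beta-\Bigl(\sum_iw_i\Bigr)^{\T}Z_1e_\beta=0.
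\]
This contradicts Lemma~\ref{lem:key}(c).
\end{proof}

\section{One vector at a time}\label{sec:vectors}

\subsection{Every law hides an arrangement}

Say that a measure \emph{fills} a subspace $L$ if it is concentrated on $L$ and gives zero mass to each proper subspace of $L$. The following standard decomposition attaches subspaces to any law. We have no control over their relative position, and Theorem~\ref{thm:kind} needs none.

\begin{lemma}\label{lem:mixture}
Every $r$-spread law is a countable mixture of laws, each of which fills a subspace of dimension at least $r$.
\end{lemma}

\begin{proof}
Suppose a finite measure gives no mass to subspaces of dimension below $k$. Distinct $k$-dimensional subspaces then overlap in null sets, so only countably many have positive mass. The restriction of the measure to any one of these fills it. Subtracting these restrictions leaves a measure with no mass on subspaces of dimension at most $k$. Do this for $k=r,\dots,d$.
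\end{proof}

\subsection{Each vector costs a dimension}

\begin{lemma}\label{lem:cut}
Let $\mathcal G$ be a nonempty semialgebraic set of $r$-dimensional subspaces. Let $x$ be a random vector with $\Pr(x_\omega\in S_\omega)=0$ for each $S\in\mathcal G$. Almost surely, $\{S\in\mathcal G:x_\omega\in S_\omega\}$ is empty or has smaller dimension than $\mathcal G$.
\end{lemma}

\begin{proof}
Partition $\mathcal G$ into finitely many connected semialgebraic analytic manifolds, on each of which $k=\dim S_\omega$ is constant \cite[\S2.9]{bcr}. Let $P_S$ be the orthogonal projector onto $S$. On each piece, $x_\omega\in S_\omega$ means that all minors of order $k+1$ of $[\,(P_S)_\omega\mid x_\omega\,]$ vanish. Choose one point in each piece. Almost surely none of these points satisfies the condition. The solutions in each piece then form a nowhere dense semialgebraic subset, which has smaller dimension.
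\end{proof}

We also need another form of \eqref{eq:vectors}. Put $h(I)=r\rho(I)+N-|I|$.

\begin{lemma}\label{lem:count}
For $N\ge2$, condition \eqref{eq:vectors} holds if and only if $\Omega$ is inseparable and $h(I)>r(d-r)$ for all $I\subsetneq[N]$.
\end{lemma}

\begin{proof}
Clearly \eqref{eq:vectors} implies \eqref{eq:insep}. Applying it to a partition attaining $\rho(I)$, together with the singletons outside $I$, gives $h(I)>r(d-r)$.

Conversely, suppose a partition violates \eqref{eq:vectors}. Let $I$ be the union of its parts with $r(m(P)-r)\le|P|$. If $I=[N]$, the partition violates \eqref{eq:insep}. Otherwise $h(I)\le r(d-r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vectors}}

\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{lem:mixture} and independence, the joint law is a countable mixture of products of filling laws. A countable union of null sets is null, so we may assume that the law of $x_i$ fills a subspace $L_i$ of dimension at least $r$. Take $Q$ satisfying \eqref{eq:generic} and Theorem~\ref{thm:kind}, and satisfying Lemma~\ref{lem:key}(a) for every index set on which the $L_i$ have dimension $r$.

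For $I\subset[N]$, let $\mathcal G_I$ be the set of $r$-dimensional $S$ such that
\[
(QL_i)_{\omega_i}\subset S_{\omega_i}\iff i\in I.
\]
These semialgebraic sets cover the Grassmannian and do not depend on the $x_i$. By Theorem~\ref{thm:kind}(iii), any $S\in\mathcal G_{[N]}$ equals every $QL_i$, and so contains every $Qx_i$. It remains to exclude the other sets.

Let $I\subsetneq[N]$ with $\mathcal G_I\ne\emptyset$. Then $\dim L_i=r$ for $i\in I$, and every $S\in\mathcal G_I$ lies in $\mathcal A_I(Q)^\perp$. By Lemmas~\ref{lem:key}(a) and~\ref{lem:count},
\[
\dim\mathcal G_I\le r\bigl(d-r-\rho(I)\bigr)<N-|I|.
\]
For $S\in\mathcal G_I$ and $i\notin I$, the vectors $x\in L_i$ with $(Qx)_{\omega_i}\in S_{\omega_i}$ form a proper subspace of $L_i$. This subspace has probability zero. Reveal the $x_i$, $i\notin I$, one at a time, and apply Lemma~\ref{lem:cut} to the members of $\mathcal G_I$ that fit those revealed so far. By independence, almost surely the dimension drops at each step until the set is empty. After $N-|I|$ steps nothing remains.

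\emph{Necessity.} Suppose first that $\Omega$ is not inseparable. Take distinct $r$-dimensional $L$ and $L'$. Draw standard Gaussian vectors from $L$ on one block and from $L'$ elsewhere. By Theorem~\ref{thm:kind}, some $S$ fits these subspaces after rotation. It differs from $QL$ or from $QL'$, so almost surely it misses some $Qx_i$.

Now suppose $\Omega$ is inseparable, so that $h([N])=r(d-r)$. By Lemma~\ref{lem:count}, $h$ has a minimizer $I^*\ne[N]$. Pick $k\notin I^*$. Let $x_k$ be standard Gaussian on $\R^d$, and let the other $x_i$ be standard Gaussian on an $r$-dimensional $L$. With $U$ a basis matrix of $QL$, write $Qx_i=U\theta_i$ for $i\ne k$, and choose an auxiliary generic $\theta_k\in\R^r$. Let $a_i$ span the line $A_{\omega_i}(QL)$. By Lemma~\ref{lem:key}(a) and \eqref{eq:upper}, the $a_i$ with $i\in I$ span dimension $\rho(I)$.

We use the linear form of Rado's theorem \cite{lovasz}: generic vectors chosen from subspaces $V_1,\dots,V_N$, one from each, span dimension
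\[
\min_{I\subset[N]}\Bigl(\dim\sum_{i\in I}V_i+N-|I|\Bigr).
\]
Taking $V_i=\{a_i\theta^\T:\theta\in\R^r\}$, the matrices $a_i\theta_i^\T$ almost surely span dimension $h(I^*)$. Those with $i\ne k$ span at most $h(I^*)-1$. So no linear dependence among them involves the index $k$.

Consider the polynomial map
\[
\Phi(U,\theta_1,\dots,\theta_N)=(U_{\omega_i}\theta_i)_{i\in[N]}.
\]
The vectors orthogonal to the image of its differential are the tuples $(b_ia_i)$ with $\sum_ib_ia_i\theta_i^\T=0$. They all have $b_k=0$. The image of the differential therefore contains every vector supported on the $k$-th factor.

Let $\Phi'$ be $\Phi$ without that factor. It has locally constant rank at almost every point. Near such a point its fiber is a manifold, and we have just shown that the $k$-th component of $\Phi$ is a submersion on this fiber. Thus, for almost every $Q$ and almost all $(x_i)_{i\ne k}$, there is a nonempty open set of values of $(Qx_k)_{\omega_k}$ for which a non-degenerate subspace fits all the data.

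This open set has positive probability. Given the observed entries, fix one such subspace. It contains exactly one completion of $(Qx_k)_{\omega_k}$. The unobserved entries of $Qx_k$ have a conditional density, so almost surely the subspace does not contain $Qx_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:validate}]
As above, assume the law of $x_i$ fills $L_i$. A fixed $S$ that does not fit $(QL_i)$ fits $(Qx_i)$ with probability zero. One that does fit $(QL_i)$ equals every $QL_i$, by Theorem~\ref{thm:kind}(iii). If $\xi\in\Xi\setminus L_1$, then \eqref{eq:generic} applied to $L_1+\R\xi$ shows that $QL_1$ fits $Q\xi$ on no set of $r+1$ rows.
\end{proof}

\section{Intuitively speaking}\label{sec:intuition}

\subsection{Reading and checking the conditions}

A group of observations from one subspace that sees $m$ rows supplies at most $m-r$ independent normal vectors. A fitting subspace has room for $d-r$ of them. Condition \eqref{eq:insep} says that splitting the observations always exceeds this room. Condition \eqref{eq:vectors} makes the same comparison with the $r(d-r)$ parameters of a subspace, taking into account that a vector with $r+1$ entries gives only one equation.

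Both conditions can be checked in polynomial time. The blocks are the partition minimizing $\sum_P(m(P)-r-1/N)$, since the term $1/N$ only breaks ties in favor of more parts. Finding this partition, or evaluating $\rho$, is a Dilworth truncation of a submodular function \cite[Chapter 48]{schrijver}. By Lemma~\ref{lem:vandermonde}, $\rho$ is submodular, and hence so is $h$. By Lemma~\ref{lem:count}, condition \eqref{eq:vectors} then takes $N$ submodular minimizations \cite[Chapter 45]{schrijver}, one for each omitted index. In contrast, deciding (H) is NP-hard, by Example~\ref{eg:graph}.

\subsection{About our assumptions}

Suppose some observation is incomplete, say $j\notin\omega_1$. Then, whatever the pattern, neither hypothesis of Theorem~\ref{thm:kind} on the data can be dropped.

Without the rotation, take a non-degenerate $S$ and put $L_i=S$ for $i\ge2$. Obtain $L_1$ from $S$ by doubling row $j$. Then $S$ fits, but $L_1\ne S$.

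If subspaces of dimension $r-1$ are allowed, let $L_2=\dots=L_N$ have that dimension, and let $L_1=L_2+\R v$ have dimension $r$. Let $e_j$ be the $j$-th coordinate vector. For almost every $Q$, the subspace $QL_2+\R(Qv+e_j)$ fits but does not contain $Qv$.

\section{Epilogue}\label{sec:epilogue}

For subspaces of dimension at least $r$ in generic orientation, whether fitting implies lying is decided by the pattern alone. Three questions remain open.

\begin{description}
\item[P1.] For single vectors with more than $r+1$ entries, \eqref{eq:vectors} is sufficient but need not be necessary, because it counts one equation per vector. What is the exact condition?
\item[P2.] The constant in Theorem~\ref{thm:near} comes from compactness and is not explicit. For which patterns is it polynomial in $d$ and $1/\eta$?
\item[P3.] Can the Haar rotation be replaced by a transform that is fast to apply?
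\end{description}

\end{document}
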